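\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Disc}{\mathsf{Disc}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\preA}{\mathsf{pre|A}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Number of Linear Pieces in the Fairness-Accuracy\\ Trade-off of Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A given classifier can be made fairer by a pre-processor placed before it or a post-processor placed after it. When the violation of equalized odds is measured in total variation, the least attainable discrimination is known to be a piecewise linear function of the allowed distortion. We ask how many pieces this function can have, and give matching upper and lower bounds. Suppose there are $K$ labels and $n$ feature values. For pre-processing with fixed $K\ge3$, the maximum is $\Theta(n^{K(K-1)})$ over deterministic classifiers and $\Theta(n^{2K(K-1)})$ over randomized ones, whether or not the pre-processor sees the sensitive attribute. With two labels, the maximum is $\Theta(n)$ if the attribute is seen and $\Theta(n^2)$ if it is not. For post-processing it is $2^{\Theta(K^2)}$, even for a $99\%$ accurate classifier audited on polynomially many samples.
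\end{abstract}

\section{Introduction}

A classifier that never reads a sensitive attribute can still make different errors for different groups. Retraining it is often not an option, so one modifies its input or its output instead. Such a repair costs accuracy, and the designer would like to see the whole trade-off before choosing an operating point.

Khodadadian, Ghassami and Kiyavash \cite{kgk} formalized this trade-off for the equalized odds criterion of \cite{hardt}. They defined the least discrimination attainable within a distortion budget for three designs: a pre-processor that sees only the features, a pre-processor that also sees the sensitive attribute, and a post-processor. With total variation as the discrimination measure, each value of the trade-off function is the optimum of a linear program. Using sensitivity analysis, they showed that the function is piecewise linear \cite[Lemma 2]{kgk}.

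In this paper, we ask how many linear pieces there are. This number is the size of an explicit description of the trade-off, and any method that traces the trade-off by sensitivity analysis must visit every piece. Table~\ref{tab} gives the answer. The exponent $K(K-1)$ is the number of independent equations that equalized odds imposes.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & $K=2$ & $K\ge3$, deterministic & $K\ge 3$, any classifier\\ \hline
Pre-processor without the attribute & $\Theta(n^2)$ & $\Theta(n^{K(K-1)})$ & $\Theta(n^{2K(K-1)})$\\
Pre-processor with the attribute & $\Theta(n)$ & $\Theta(n^{K(K-1)})$ & $\Theta(n^{2K(K-1)})$\\
Post-processor & $O(1)$ & $2^{\Theta(K^2)}$ & $2^{\Theta(K^2)}$
\end{tabular}
\caption{Largest number of pieces with $K$ labels and $n$ feature values. In the first two rows $K$ is fixed and $n\to\infty$. In the last row $n\ge K$, and the $\Theta$ refers to $K\to\infty$.}
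\label{tab}
\end{table}

Existing work computes or bounds fairness-accuracy curves in several ways. Relaxed equalized odds post-processing is solved for two labels in \cite{cruz}, and on a grid of tolerances for many labels in \cite{putzel}. In \cite{wang}, the authors approximate the optimal frontier by generating constraints iteratively, and \cite{zhong} gives a piecewise linear upper bound on it. For two labels and the single constraint of equal opportunity, \cite{pinzon} shows that the feasible region is a polygon. We know of no earlier work on the worst-case number of pieces under equalized odds.

Our lower bounds are closer to work on parametric optimization. General parametric linear programs can have exponentially many pieces \cite{murty,az}, as can the regularization paths of support vector machines and the Lasso \cite{gjm,mairal}. The closest result is due to R\"orig, Witte and Ziegler \cite{rwz}: a planar section of a $D$-dimensional zonotope with $n$ generators can have $\Theta(n^{D-1})$ vertices. Our quadratic bound for two labels is an instance of the case $D=3$, which they attribute to Eppstein and coauthors. For $K\ge3$ these constructions do not apply directly, because each feature value acts on the confusion matrices through a rank-one matrix. If the attribute is seen, the same nonnegative vector also determines that feature's effect on the distortion. We borrow the general idea of stacking oscillations on separated scales from \cite{az,rwz}, and the idea of repeated folding by linear inequalities from \cite{btn}.

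Our contributions are the following:
\begin{itemize}
\item For fixed $K\ge3$, we show that pre-processing has at most $O((nr)^{K(K-1)})$ pieces, where $r$ is the number of extreme output distributions of the classifier. This is tight for every $K\le r\le n$.
\item We show that the maximum for post-processing is $2^{\Theta(K^2)}$. The lower bound holds on a data set of polynomial size.
\item We show that access to the sensitive attribute lowers the order of growth for two labels, and only for two labels.
\end{itemize}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:lp} gives a dual formulation common to all three designs. Section~\ref{sec:main} states the main bounds. Section~\ref{sec:comp} compares the designs, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Model Description}\label{sec:model}

We use the model of \cite{kgk}. An individual has a feature $X\in\mathcal X$, a sensitive attribute $A\in\{0,1\}$ and a true label $Y\in\mathcal Y=\{0,\dots,K-1\}$. We write $n=|\mathcal X|$ and $\pi_y=P_Y(y)$, and assume $P_{Y,A}(y,a)>0$ for all $y,a$. The classifier is a channel $W$ from $\mathcal X$ to $\mathcal Y$, with output $\hat Y_O$. Let $r$ be the number of vertices of the convex hull of the distributions $W(\cdot|x)$. Then $r\le n$ always, $r\le K$ if $W$ is deterministic, and $r\le2$ if $K=2$. Throughout, we put
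\[
\omega=K(K-1).
\]

\subsection{Accuracy and Discrimination Measures}
Given a distortion function $d$, a prediction $\hat Y$ has distortion and discrimination
\[
\cL=\mathbb E[d(Y,\hat Y)],\qquad
\Delta=\sum_y\frac{\pi_y}{2}\,\big\|P_{\hat Y|Y=y,A=0}-P_{\hat Y|Y=y,A=1}\big\|_1 .
\]
Equalized odds holds exactly when $\Delta=0$. Our upper bounds hold for every $d$. Our lower bounds use the $0$--$1$ distortion.

\subsection{Trade-off Functions}
A pre-processor is a channel $P_{\tilde X|X}$ or $P_{\tilde X|X,A}$ whose output $\tilde X\in\mathcal X$ is fed to $W$. A post-processor is a channel $P_{\hat Y|\hat Y_O,A}$. Minimizing $\Delta$ subject to $\cL\le D$ over these three classes gives the functions $\Disc^{\pre}(D)$, $\Disc^{\preA}(D)$ and $\Disc^{\post}(D)$.

For each class, the set
\[
\mathcal A=\{(D,\delta):\ \text{some processor has }\cL\le D\text{ and }\Delta\le\delta\}
\]
is a polyhedron. Its bounded edges form the graph of $\Disc$, from the least feasible distortion to the least distortion at which $\Disc$ vanishes.

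\begin{defn}
The \emph{number of pieces} $N$ is the number of bounded edges of $\mathcal A$. We write $N^{\pre}$, $N^{\preA}$ and $N^{\post}$ for the three classes.
\end{defn}

\section{Linear Programming Formulation}\label{sec:lp}

Each processor observes an \emph{input} $I$, which is $X$, $(X,A)$ or $(\hat Y_O,A)$. For every value $i$ of $I$ it chooses the distribution $w_i$ of the final prediction from a polytope $\cW$. For a pre-processor, $\cW$ is the convex hull of the distributions $W(\cdot|x)$. For a post-processor, it is the probability simplex. Put
\[
c_i(u)=-\sum_yP_{I,Y}(i,y)\,d(y,u),\qquad
g_i(y)=\pi_y\big[P_{I|Y,A}(i|y,0)-P_{I|Y,A}(i|y,1)\big],
\]
and note that $\sum_ig_i=0$. Then
\begin{equation}\label{eq:primal}
-\cL=\sum_i\langle c_i,w_i\rangle,\qquad
\Delta=\frac12\sum_y\Big\|\sum_ig_i(y)w_i\Big\|_1 .
\end{equation}

The dual variable is a $K\times K$ matrix $\Lambda$ with columns $\Lambda_u$, normalized by $\Lambda_0=0$. It therefore ranges over $\mathbb R^\omega$. Define
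\begin{gather*}
S_i(u)=c_i(u)+\langle g_i,\Lambda_u\rangle,\qquad
H(\Lambda)=\sum_i\max_{w\in\cW}\langle w,S_i\rangle,\\
\cB_t=\{\Lambda:\ \Lambda(y,u)-\Lambda(y,v)\le t\ \text{ for all }y\text{ and all }u\ne v\}.
\end{gather*}
We call $S_i$ the \emph{scores} of input $i$ at $\Lambda$, and a maximizing $w$ a \emph{best point}. Finally, let $G(t)$ be the maximum of $-\cL-t\Delta$ over all processors.

\begin{lem}\label{lem:dual}
(a) $N$ is the number of breakpoints of $G$ in $(0,\infty)$.

(b) $G(t)=\min_{\Lambda\in\cB_t}H(\Lambda)$ for $t\ge0$.

(c) Let $0<t<t'$, and let $\Lambda$ and $\Lambda'$ attain the minimum in (b) for $t$ and $t'$. Suppose some input has a unique best point at $\Lambda$ and a different unique best point at $\Lambda'$. Then $G$ has a breakpoint in $(t,t')$.
\end{lem}
The proof is in Appendix~\ref{ap:dual}.

For the $0$--$1$ distortion we replace $-\cL$ by the accuracy $1-\cL$, which amounts to taking $c_i(u)=P_{I,Y}(i,u)$. This adds $1$ to $G$ and $H$.

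\section{Complexity of the Trade-off}\label{sec:main}

\subsection{Pre-processor}

\begin{prop}\label{prop:pre}
There are positive constants $C_K,c_K,n_K$, depending only on $K$, with the following properties.

(a) For every $K\ge2$ and every distribution, classifier and distortion function,
\[
N^{\pre},\,N^{\preA}\le C_K\,(nr)^{K(K-1)} .
\]

(b) Let $K\ge3$, $n\ge n_K$ and $K\le r\le n$. There is an instance with $n$ feature values and at most $r$ distinct distributions $W(\cdot|x)$ for which
\[
N^{\pre}=N^{\preA}\ge c_K\,(nr)^{K(K-1)} .
\]
The instance has the $0$--$1$ distortion, and $A$ is uniform and independent of $Y$. If $r=K$, the classifier is deterministic.
\end{prop}
The two parts are proved in Appendices~\ref{ap:upper} and~\ref{ap:lower}.

The choices $r=K$ and $r=n$ give the corresponding entries of Table~\ref{tab}. For example, with three labels the order is $n^6$ for deterministic classifiers and $n^{12}$ for randomized ones.

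To prove part (b), we arrange the $\omega$ dual coordinates in a chain. Each coordinate sweeps back and forth about $nr$ times during one sweep of the previous coordinate. A feature that is split between labels $u$ and $v$ responds only to $\Lambda_u-\Lambda_v$, so the main difficulty is to pass the oscillation between columns of $\Lambda$ without wasting a coordinate. We do this by ordering the scales of the columns one way in some coordinates and the opposite way in others. The factor $r$ comes from bending the edges of the simplex into polygonal arcs, which lets one feature do the work of order $r$ features.

\subsection{Post-processor}

A post-processor has only $2K$ inputs, so its number of pieces is bounded independently of $n$.

\begin{prop}\label{prop:post}
(a) For every instance, $N^{\post}\le2^{4K^2+1}$.

(b) Let $K\ge16$ and $k=\lfloor(K-2)/14\rfloor$. There is an instance with the $0$--$1$ distortion and a deterministic classifier for which
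\[
N^{\post}\ge2^{k^2-1}-1 .
\]
Its distribution is the empirical distribution of $K^{O(1)}$ samples. Moreover, $A$ is uniform and independent of $Y$, and the classifier is at least $99\%$ accurate in each group.
\end{prop}
The proof is in Appendix~\ref{ap:post}.

If each constraint of a hard linear program used up one input, the result would only be $2^{\Omega(K)}$. Our construction reaches $2^{\Omega(K^2)}$ because a single input can impose the same inequality on many columns of $\Lambda$ at once.

\section{Comparison of Pre and Post Processing Methods}\label{sec:comp}

For $K\ge3$, Proposition~\ref{prop:pre} gives the same order for both kinds of pre-processor. With two labels they differ.

\begin{prop}\label{prop:bin}
Let $K=2$.

(a) Every instance has $N^{\preA}\le48n$. For every $n\ge2$, some instance has $N^{\preA}\ge n$.

(b) Every instance has $N^{\pre}=O(n^2)$. For every odd $m\ge3$, some instance with $n=4m$ has $N^{\pre}\ge m(m-1)$.
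\end{prop}
The proof is in Appendix~\ref{ap:bin}.

As $K$ runs through $2,3,4,5,\dots$, the exponent of $n$ for deterministic classifiers is therefore $2,6,12,20,\dots$ without the attribute and $1,6,12,20,\dots$ with it.

\begin{rem}
The instance in Proposition~\ref{prop:post}(b) has $\mathcal X=\mathcal Y$, and $W$ is the identity. So $\Disc^{\preA}=\Disc^{\post}$ for this instance. Appending $A$ to the feature makes $\Disc^{\pre}$ equal to them as well. Hence, for each of the three designs, no algorithm can list the pieces in time polynomial in the size of the data set, although each single value is computable in polynomial time.
\end{rem}

\begin{rem}
These results concern the exact curve. A convex curve in the unit square can be approximated within distance $\epsilon$ by $O(\epsilon^{-1/2})$ segments (see, e.g., \cite{rote}), so most pieces in our examples are very short. Unlike Proposition~\ref{prop:post}(b), Proposition~\ref{prop:pre}(b) uses probabilities of widely different sizes, and we make no claim about its sample size.
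\end{rem}

\section{Conclusion}\label{sec:con}
We determined the largest number of linear pieces in the trade-off between distortion and equalized odds. For pre-processing with a fixed number of labels, the bounds match up to a constant factor. For post-processing, they match up to a constant in the exponent. The number of pieces is linear in the number of feature values when the label is binary and the attribute is available, and it grows polynomially of degree at least six in the worst case once there are three labels. We leave open the best constant in the exponent for post-processing, and the number of pieces for randomly perturbed distributions.

\appendix

\section{Proof of Lemma \ref{lem:dual}}\label{ap:dual}

(a) Let $(D_j,\delta_j)$, $0\le j\le N$, be the vertices of $\mathcal A$ from left to right. Then $G(t)=\max_j(-D_j-t\delta_j)$. Its breakpoints are the $N$ distinct positive numbers $(D_j-D_{j-1})/(\delta_{j-1}-\delta_j)$.

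(b) Let $z$ be a vector with zero sum. The minimum of $\langle\lambda,z\rangle$ subject to $\max\lambda-\min\lambda\le t$ is $-\frac t2\|z\|_1$, and adding a constant to $\lambda$ changes nothing. Applying this to each $y$ in \eqref{eq:primal} gives
\[
-\cL-t\Delta=\min_{\Lambda\in\cB_t}\sum_i\langle w_i,S_i\rangle .
\]
The sum is affine in $\Lambda$ and in $(w_i)$, and both range over polytopes. The minimax theorem gives the claim.

(c) If $(w_i)$ is optimal for $t$, then at $\Lambda$ we have $G(t)\le\sum_i\langle w_i,S_i\rangle\le H(\Lambda)=G(t)$. So every $w_i$ is a best point at $\Lambda$. The same holds for $t'$ and $\Lambda'$, so no processor is optimal for both $t$ and $t'$. If $G$ were affine on $[t,t']$, a processor that is optimal at the midpoint would be optimal on the whole interval. \qed

\section{Proof of Proposition \ref{prop:pre}(a)}\label{ap:upper}

We use the upper bound theorem \cite{mcm} in the following form: a polyhedron in $\mathbb R^D$ defined by $\ell$ inequalities has $O_D(\ell^{\lfloor D/2\rfloor})$ vertices. The lifting at the end of the proof is a standard device for overlays of subdivisions \cite{ks}.

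By Lemma~\ref{lem:dual}(b), the epigraph of $G$ is a projection of
\[\mathcal E=\{(\Lambda,t,s):\ \Lambda\in\cB_t,\ s\ge H(\Lambda)\}.
\]
A breakpoint $t^*$ gives a vertex of the epigraph. Its preimage is a compact face of $\mathcal E$, and so contains a vertex $(\Lambda^*,t^*,s^*)$ of $\mathcal E$.

Consider two kinds of equations in $(\Lambda,t)$. The first are the constraints of $\cB_t$ that are tight at $(\Lambda^*,t^*)$. The second are the ties $\langle w-w',S_i\rangle=0$, where $w,w'$ are vertices of $\cW$ that are both best for input $i$ at $\Lambda^*$. These equations determine $(\Lambda^*,t^*)$. Otherwise they would hold on a line through this point. Near the point, the line would be feasible and $H$ would be affine on it, so $(\Lambda^*,t^*,s^*)$ would not be a vertex.

Choose $\omega+1$ independent equations among them. Ties do not involve $t$, so at most $\omega$ of the chosen equations are ties. These involve a set $J$ of at most $\omega$ inputs. Hence $(\Lambda^*,t^*)$ extends to a vertex of
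\[
\big\{(\Lambda,t,(s_i)_{i\in J}):\ \Lambda\in\cB_t,\ \ s_i\ge\langle w,S_i\rangle\text{ for all }i\in J\text{ and all vertices }w\text{ of }\cW\big\}.
\]
This polyhedron lies in dimension at most $2\omega+1$ and is defined by at most $K^3+\omega r$ inequalities. It therefore has $O_K(r^\omega)$ vertices. There are at most $2n$ inputs, and so at most $(2n+1)^\omega$ sets $J$. \qed

\section{An Oscillating Convex Program}\label{ap:zig}

Let $m\ge3$ be odd, and put $\epsilon=1/(4m^2)$ and $\cQ=[0,1]^\omega$. Let $\mathcal R$ consist of the following $2\omega-1$ linear forms $\rho$, each with a weight $\epsilon_\rho$:
\[
\xi_{j+1}\pm m\xi_j\ \text{ with weight }\epsilon^j\quad(1\le j<\omega),
\qquad 2m\xi_\omega\ \text{ with weight }\epsilon^\omega .
\]
The \emph{levels} of $\rho$ are the even integers in the interior of $\rho(\cQ)$. They are consecutive even integers, and there are at most $m$ of them. Define
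\begin{equation}\label{eq:F}
F(\xi)=-\xi_1+\sum_{\rho\in\mathcal R}\epsilon_\rho\sum_{\text{levels }2i\text{ of }\rho}|\rho(\xi)-2i| .
\end{equation}
Replacing a form by its negative does not change $F$. Let $\tau_k=(k+\frac12)m^{-\omega}$ for $0\le k<m^\omega$.

\begin{lem}\label{lem:zig}
On $\cQ\cap\{\xi_1\le\tau_k\}$, the function $F$ has a unique minimizer $\xi^{(k)}$, and it lies in the interior of $\cQ$. If $m\nmid k$, then $2m\xi^{(k-1)}_\omega$ and $2m\xi^{(k)}_\omega$ are the two odd integers adjacent to some level of the form $2m\xi_\omega$. There are $m^{\omega-1}(m-1)$ such $k$.
\end{lem}

\begin{proof}
For $0\le j<m$, put $\ell_j(x)=x-j$ if $j$ is even, and $\ell_j(x)=j+1-x$ if $j$ is odd. Then
\[
F(\xi)=-\xi_1+\sum_{j=1}^{\omega-1}\epsilon^j\,\Phi(\xi_j,\xi_{j+1})+\epsilon^\omega\,\Psi(\xi_\omega),
\]
where
\[
\Phi(s,s')=\sum_{j=0}^{m-1}|s'-\ell_j(ms)|,\qquad \Psi(s)=\sum_{i=1}^{m-1}|2ms-2i| .
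\]

Let $i<x<i+1$ with $0\le i<m$. Then $\ell_i(x)=\dist(x,2\mathbb Z)\in(0,1)$. We have $\ell_j(x)>1$ if $j<i$ is even or $j>i$ is odd, and $\ell_j(x)<0$ for the other $j\ne i$. Since $m$ is odd,
\[
\sum_{j<i}(-1)^j=\sum_{i<j<m}(-1)^j ,
\]
so equally many values lie above and below $\ell_i(x)$. By continuity, the median of the numbers $\ell_j(ms)$ is $\zeta(s)=\dist(ms,2\mathbb Z)$ for every $s\in[0,1]$. Consequently,
\[
\Phi(s,s')\ge\Phi(s,\zeta(s))+|s'-\zeta(s)| .
\]
Both $\Phi$ and $\Psi$ are $2m^2$-Lipschitz in $s$.

Put $\xi^{(k)}_j=\dist(m^{j-1}\tau_k,2\mathbb Z)\in(0,1)$. Then $\xi^{(k)}_1=\tau_k$ and $\xi^{(k)}_{j+1}=\zeta(\xi^{(k)}_j)$. For feasible $\xi$, let $\eta_j=|\xi_j-\xi_j^{(k)}|$. We obtain
\[
F(\xi)-F(\xi^{(k)})\ge\eta_1+\sum_{j<\omega}\epsilon^j(\eta_{j+1}-2m^2\eta_j)-2m^2\epsilon^\omega\eta_\omega
=\frac12\sum_{j=1}^\omega\epsilon^{j-1}\eta_j .
\]
This proves the first claim. The second follows from $m\xi_\omega^{(k)}=\dist(k+\frac12,2m\mathbb Z)$, and the level is $2\dist(k,2m\mathbb Z)$.
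\end{proof}

\section{Proof of Proposition \ref{prop:pre}(b)}\label{ap:lower}

We construct an instance whose function $H$ approximates $F$ in suitable coordinates. Put
\[
n'=\Big\lfloor\frac{n-2K}{2\omega-1}\Big\rfloor,\qquad
r'=\max\Big\{1,\Big\lfloor\frac{r-K}{4\omega-2}\Big\rfloor\Big\},
\]
and let $m$ be the largest odd integer with $m\le n'r'$. For $n\ge n_K$ we have $m\ge3$ and $m=\Omega_K(nr)$. It suffices to show that $N\ge m^{\omega-1}(m-1)$.

Each feature value will occur in at most one group, so the two kinds of pre-processor have the same curve. Unused feature values get probability zero. Let $A$ be uniform and independent of $Y$. A feature $x$ of group $a$ is described by the vector $p=(\pi_yP_{X|Y,A}(x|y,a))_y$, and its scores are
\begin{equation}\label{eq:score}
S(u)=\tfrac12p(u)+(-1)^a\langle p,\Lambda_u\rangle .
\end{equation}
Conversely, any two families of positive vectors with equal sums, one family for each group, define such an instance after a common rescaling. The rescaling only multiplies $H$ by a constant, so we ignore it.

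\medskip\noindent\textbf{Step 1: a base point.}
Let $e_0,\dots,e_{K-1}$ be the unit vectors and $\one$ their sum. Define $\bar\Lambda$ by
\[
\bar\Lambda_0=0,\qquad \bar\Lambda_v=\lambda:=\frac{\one}{K+2}-\frac{e_0}2\quad(v\ge1).
\]
We call the scores at $\bar\Lambda$ \emph{base scores}. For $u\ne v$, let $p_{uv}=\one+e_u+e_v$. Let $\Pi^a_{uv}$ be the hyperplane of vectors whose base scores in group $a$ agree at $u$ and $v$. The following facts are direct computations from \eqref{eq:score}, with $v\ge1$ throughout.

\begin{enumerate}
\item[(F1)] We have $\langle p_{v0},\lambda\rangle=0$ and $\langle p_{v+1,v},\lambda\rangle=\frac12$. So in both groups, the base scores of $p_{v0}$ are largest exactly at $v$ and $0$. In group $0$, those of $p_{v+1,v}$ are largest exactly at $v+1$ and $v$.

\item[(F2)] For each label $u$ there is a positive vector $q_u$ whose base scores, in both groups, are largest only at $u$. Indeed, take $q_u(0)=2$. For $u=0$, let the other entries be $K/(K-1)$. For $u\ge1$, let $q_u(u)=\frac52$ and let the remaining entries be $(K-\frac52)/(K-2)$. Then $\langle q_u,\lambda\rangle=0$, and entry $u$ is the unique largest entry.

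\item[(F3)] The hyperplane $\Pi^1_{v0}$ has normal $\frac12e_v-\frac1{K+2}\one$. It does not contain $e_0$, and the vectors $p_{vu}$, $u\ne v$, form a basis of it. The normal of $\Pi^0_{v0}$ is $e_v-e_0$ minus this normal. Since $K\ge3$, the two hyperplanes are different. Finally, $\Pi^0_{v+1,v}=\{h:h(v+1)=h(v)\}$.
\end{enumerate}

\noindent\textbf{Step 2: coordinates.}
For $1\le v\le K-1$, choose a basis $f_{v,1},\dots,f_{v,K}$ of $\mathbb R^K$ as follows. Take $f_{1,1}=-e_0$, and $f_{v,1}=e_0$ for $v\ge2$. Let $f_{v,2},\dots,f_{v,K}$ list the vectors $p_{vu}$, $u\ne v$. The list starts with $u=0$ and, if $v<K-1$, ends with $u=v+1$.

Let $\sigma>0$ be small, and write $\Lambda=\bar\Lambda+E$ with $E_0=0$. Define coordinates $\xi_{v,j}$ by
\[
\langle f_{v,j},E_v\rangle=\sigma^{\gamma_{v,j}}\xi_{v,j},\qquad
\gamma_{v,1}=K-v,\quad\gamma_{v,2}=3K,\quad\gamma_{v,j}=K+v\ \ (j\ge3).
\]
Listed in the lexicographic order of $(v,j)$, these are the coordinates $\xi_1,\dots,\xi_\omega$ of Appendix~\ref{ap:zig}. From now on, limits are taken as $\sigma\to0$ and are uniform over $\xi\in\cQ$. We have $E=O(\sigma)$, and
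\begin{equation}\label{eq:small}
\langle h,E_v\rangle=O(\sigma^{K+v})\quad\text{for each fixed }h\in\Pi^1_{v0}.
\end{equation}

Put $\bar t=K/(2K+4)$. For $\xi\in\cQ$ and small $\sigma$, row $0$ of $\Lambda$ has maximum $0$ and minimum $-\bar t-\sigma^{K-1}\xi_1$. In every other row, the maximum exceeds the minimum by $1/(K+2)+O(\sigma)<\bar t$. Hence, for $\xi\in\cQ$ and $\tau\ge0$,
\begin{equation}\label{eq:box}
\Lambda\in\cB_{\bar t+\sigma^{K-1}\tau}\iff\xi_1\le\tau .
\end{equation}

\noindent\textbf{Step 3: a vector for each form.}
To each $\rho\in\mathcal R$ we assign a group $a$, an ordered pair of labels and a vector $h_\rho$. Up to sign, every form is of one of the following types.

\begin{enumerate}
\item[(i)] $\rho=\xi_{v,2}\pm m\xi_{v,1}$. Use group $0$ and the pair $(v,0)$. By (F3), there is $h\in\Pi^0_{v0}$ with $h-f_{v,1}\in\Pi^1_{v0}$. Put
\[
h_\rho=\sigma^{-3K}p_{v0}\pm m\sigma^{-(K-v)}h .
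\]
By \eqref{eq:small}, $\langle h_\rho,E_v\rangle=\rho(\xi)+O(\sigma^{2v})$.

\item[(ii)] $\rho=\sum_{j\ge2}\alpha_j\xi_{v,j}$ with $\alpha_2\ge0$. Use group $1$ and the pair $(v,0)$. Put
\[
h_\rho=\sigma^{-2K}p_{v0}+\sum_{j\ge2}\alpha_j\sigma^{-\gamma_{v,j}}f_{v,j}.
\]
Then $\langle h_\rho,E_v\rangle=\rho(\xi)+O(\sigma^K)$.

\item[(iii)] $\rho=-m\xi_{v,K}\pm\xi_{v+1,1}$. Use group $0$ and the pair $(v+1,v)$. Put
\[
h_\rho=m\sigma^{-(K+v)}p_{v+1,v}\pm\sigma^{-(K-v-1)}e_0 .
\]
Here $p_{v+1,v}=f_{v,K}$, and this vector also lies in $\Pi^1_{v+1,0}$. Using \eqref{eq:small} for column $v+1$, and $\langle e_0,E_v\rangle=O(\sigma^{K-v})$, we get $\langle h_\rho,E_{v+1}-E_v\rangle=\rho(\xi)+O(\sigma)$.
\end{enumerate}

From now on, $(u,v)$ denotes the pair assigned to $\rho$. If $a=1$, we replace $\rho$ by $-\rho$. In all three cases we then have
\begin{equation}\label{eq:h}
h_\rho\in\Pi^a_{uv},\qquad
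h_\rho=\mu_\rho\,(p_{uv}+o(1)),\qquad
(-1)^a\langle h_\rho,E_u-E_v\rangle=\rho(\xi)+o(1),
\end{equation}
where $\mu_\rho$ is a positive constant times a negative power of $\sigma$. In case (ii), the middle statement uses $K+v<2K<3K$.

Fix a vector $h'_\rho$ whose base score in group $a$ at $u$ exceeds that at $v$ by $1$. For a constant $\kappa$, the vector $h_\rho+\kappa h'_\rho$ is positive for small $\sigma$. Regard it as a feature of group $a$. By \eqref{eq:h}, its scores satisfy
\begin{equation}\label{eq:diff}
S(u)-S(v)=\rho(\xi)+\kappa+o(1).
\end{equation}
Also, $S/\mu_\rho$ tends to the base scores of $p_{uv}$, which by (F1) are largest exactly at $u$ and $v$.

\medskip\noindent\textbf{Step 4: $r'$ levels from one feature.}
Since $m\le n'r'$, we can cover the levels of each form $\rho$ by $n'$ disjoint blocks $\{2(i+1),\dots,2(i+r')\}$. We claim that, for a suitable polytope $\cW$, each block is produced by a single feature. More precisely, the term of this feature in $H$ is, on $\cQ$,
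\begin{equation}\label{eq:block}
(\text{an affine function of }\xi)+\epsilon_\rho\sum_{l=1}^{r'}\big|\rho(\xi)-2(i+l)\big|+o(1).
\end{equation}
The affine function may depend on $\sigma$. We also claim that the feature has a unique best point whenever $\rho(\xi)$ is at distance at least $\frac12$ from the block, and that this point is different on the two sides of each element of the block. Since a feature can be rescaled, it suffices to obtain \eqref{eq:block} with some positive constant in place of $\epsilon_\rho$.

\emph{The case $r'=1$.} Let $\cW$ be the simplex, and take $\kappa=-2(i+1)$. For small $\sigma$, the term of the feature is
\[
\max\{S(u),S(v)\}=\tfrac12\big(S(u)+S(v)\big)+\tfrac12\big|S(u)-S(v)\big| .
\]
Both claims follow from \eqref{eq:diff}.

\emph{The case $r'\ge2$.} For each pair $(u,v)$ in use, fix a third label $v'$. The scores of every feature built from $\rho$ satisfy
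\[
S(v)-S(v')=\theta_\rho\,(1+o(1)),
\]
where $\theta_\rho$ is a positive constant times $\mu_\rho$ and does not depend on $\kappa$. Each ratio $\theta_\rho/\theta_{\rho'}$ has a limit in $[0,\infty]$. Give the forms distinct numbers $b_\rho$ from the list $b,b^2,b^3,\dots$, where $b$ is a large constant.

For the pair $(u,v)$, list the numbers
\[
\pm\frac{b_\rho+2l}{\theta_\rho}\qquad\big(\rho\text{ assigned to }(u,v),\ 1\le l\le r'\big)
\]
as $z_1\le\dots\le z_M$. Define the points
\[
w^{(q)}=e_v+\frac1M\sum_{j\le q}\big[e_u-e_v-z_j(e_v-e_{v'})\big],\qquad0\le q\le M .
\]
Since $\sum_jz_j=0$, they form a polygonal arc from $e_v$ to $e_u$. As $\sigma\to0$, they tend to equally spaced points of the segment $[e_v,e_u]$. Let $\cW$ be the convex hull of all the arcs. It has at most $K+2r'(2\omega-1)\le r$ vertices. It may leave the simplex by $o(1)$, which we correct in Step 6.

For a block of $\rho$, take $\kappa=b_\rho-2i$. The points of the other arcs, apart from $e_u$ and $e_v$, tend to points of the simplex outside $[e_v,e_u]$. By (F1), they are strictly worse for this feature when $\sigma$ is small. Along its own arc, the increments of $\langle w^{(q)},S\rangle$ are nonincreasing, because $S(v)>S(v')$. Therefore
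\begin{equation}\label{eq:arc}
\max_{w\in\cW}\langle w,S\rangle=S(v)+\frac1M\sum_{j=1}^M\Big[S(u)-S(v)-z_j\big(S(v)-S(v')\big)\Big]_+ .
\end{equation}
For $z_j=(b_\rho+2l)/\theta_\rho$, the bracket equals $\rho(\xi)-2(i+l)+o(1)$.

We check that each of the other brackets has a constant nonzero sign on $\cQ$. By \eqref{eq:diff}, for small $\sigma$ the difference $S(u)-S(v)$ stays in $[b_\rho-C,b_\rho+C]$, where $C$ does not depend on $b$. For any other $j$, the limit of $z_j\theta_\rho$ is nonpositive, or infinite, or equal to $(b_{\rho'}+2l)c$. In the last case $\rho'\ne\rho$, and $c>0$ is one of finitely many constants that do not depend on $b$. If $b$ is large enough, all these limits lie outside $[b_\rho-C,b_\rho+C]$. We fix such a $b$ before letting $\sigma\to0$.

The other brackets thus contribute an affine function on $\cQ$. Since $[x]_+=(x+|x|)/2$, we obtain \eqref{eq:block}. When no bracket vanishes, the unique best point is $w^{(q)}$, where $q$ is the number of positive brackets. This proves the second claim.

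\medskip\noindent\textbf{Step 5: cancelling the affine terms.}
For each label $u$, add the feature $Rq_u+\phi_u$ to group $0$ and the feature $Rq_u$ to group $1$. By (F2), for small $\sigma$ the vector $q_u$ has the unique best point $e_u$ on all of $\cQ$, in both groups. Given $\sigma$ and $\phi_u$, both new vectors are positive and have this property when $R$ is large. By \eqref{eq:score}, the $2K$ new features then contribute a constant plus
\[
\sum_{u\ge1}\langle\phi_u,E_u\rangle .
\]
This can be any linear function of $\xi$. Choose $\phi_1,\dots,\phi_{K-1}$ to cancel the affine functions in \eqref{eq:block} and to supply the term $-\xi_1$. We also cancel the terms of block elements that are not levels, since these terms are affine on $\cQ$. The vector $\phi_0$ affects only the constant, and we choose it so that the two families have equal sums. We then choose $R$.

We have used $(2\omega-1)n'+2K\le n$ features, and on $\cQ$,
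\[
H=\text{constant}+F(\xi)+o(1).
\]

\noindent\textbf{Step 6: the classifier and the count.}
If $r'=1$, let $W$ be any deterministic classifier that uses every label. If $r'\ge2$, replace $\cW$ by its image under $w\mapsto\frac12w+\frac1{2K}\one$, which lies in the simplex. Since $\sum_ig_i=0$, this replaces $H$ by $H/2$ plus a constant, and it maps best points to best points. As $r\le n$, we can let the distributions $W(\cdot|x)$ be exactly the vertices of the new polytope.

Put $t_k=\bar t+\sigma^{K-1}\tau_k$. By \eqref{eq:box} and Lemma~\ref{lem:zig}, the minimizers of $H$ over the part of $\cB_{t_k}$ with $\xi\in\cQ$ tend to $\xi^{(k)}$. There are finitely many $k$, so for small $\sigma$ all these minimizers lie in the interior of $\cQ$. Since $H$ is convex, they minimize $H$ over all of $\cB_{t_k}$.

Let $m\nmid k$. By Lemma~\ref{lem:zig} and Step 4, some feature built from the form $2m\xi_\omega$ has different unique best points at the minimizers for $t_{k-1}$ and $t_k$. By Lemma~\ref{lem:dual}(c), $G$ has a breakpoint in $(t_{k-1},t_k)$. These intervals are disjoint, so $N\ge m^{\omega-1}(m-1)$. \qed

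\section{Proof of Proposition \ref{prop:post}}\label{ap:post}

\textbf{Upper bound.}
A post-processor has $2K^2$ nonnegative entries. Bounding the $K^2$ absolute values in $\Delta$ by auxiliary variables takes $2K^2$ further inequalities, and $\cL\le D$ takes one more. So $\mathcal A$ is a linear image of a polyhedron defined by equations and $4K^2+1$ inequalities. That polyhedron has at most $2^{4K^2+1}$ nonempty faces. The preimages of distinct edges of $\mathcal A$ are distinct faces.

\medskip\noindent\textbf{Lower bound.}
We first show that post-processing can imitate a program of the form \eqref{eq:primal} with arbitrary integer data. Let $U$ and $V$ be disjoint finite sets, with $|U|\ge2$. For $1\le j\le J$, where $J\le|V|$, let $c_j\in\mathbb Z^U$ and $g_j\in\mathbb Z^V$. Assume that $\sum_jg_j=0$, and that all entries have absolute value at most a positive integer $R$. Define
\[
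\Gamma(s)=\max\Big\{\sum_j\langle c_j,T_j\rangle-\frac s2\sum_{y\in V}\Big\|\sum_jg_j(y)T_j\Big\|_1\Big\},
\]
where $T_1,\dots,T_J$ range over the distributions on $U$.

\begin{lem}\label{lem:embed}
There is a data set with $K=|U|+|V|+1$ labels, of size polynomial in $K$ and $R$, for which $N^{\post}$ is at least the number of breakpoints of $\Gamma$ in $(0,\frac1{2|U|+1})$. Each label is equally frequent in the two groups, and the classifier is at least $99\%$ accurate in each group.
\end{lem}

\begin{proof}
Let $\mathcal X=\mathcal Y=U\cup V\cup\{*\}$, and let $W$ be the identity. Choose distinct $z_0,\dots,z_J\in V\cup\{*\}$. Put $c_0=0$ and $g_0=0$. Let $\nu_0=(|U|-1)JR$, and $\nu_j=R$ for $j\ge1$. Finally, put
\[
B=2|V||U|JR,\qquad b=4(B+R),\qquad C=100\big(B+|U|(J+1)(b+R)\big).
\]
Let $n_a(y,z)$ be the number of samples of group $a$ with label $y$ and prediction $z$. For $u\in U$, $y\in V$ and $0\le j\le J$, set
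\begin{align*}
&n_0(u,z_j)=b+c_j(u),\quad n_0(u,u)=C-\textstyle\sum_jn_0(u,z_j), &&n_1(u,u)=C,\\
&n_0(y,z_j)=\nu_j+g_j(y), &&n_1(y,u)=JR,\\
&n_0(*,z_j)=|V|\nu_j, &&n_1(*,u)=|V|JR .
\end{align*}
All other counts are zero. The row sums agree in the two groups. Each group has $B$ samples with labels outside $U$, at least $C$ samples in all, and at most $C/100$ errors.

Let $\Theta_a(\cdot|z)$ be a post-processor. Its objective $1-\cL-t\Delta$, multiplied by the sample size, is
\begin{equation}\label{eq:obj}
\sum_{a,y,z}n_a(y,z)\Theta_a(y|z)-t\sum_y\Big\|\sum_z\big[n_0(y,z)\Theta_0(\cdot|z)-n_1(y,z)\Theta_1(\cdot|z)\big]\Big\|_1 .
\end{equation}
Let $t\le1/(4|U|)$. Moving probability in $\Theta_a(\cdot|z)$ from $y'$ to $y$ increases \eqref{eq:obj} at a rate of at least
\[
n_a(y,z)-n_a(y',z)-2t\sum_{y''}n_a(y'',z).
\]
If $y=z\in U$ and $y'\ne z$, this rate is at least $0.98C-1.01C/4>0$. If $a=0$, $z=z_j$, $y\in U$ and $y'\notin U$, it is at least $\frac12b-\frac32(B+R)>0$. So an optimal post-processor keeps every prediction that lies in $U$, and each $T_j=\Theta_0(\cdot|z_j)$ is supported on $U$.

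For such a post-processor, the first sum in \eqref{eq:obj} is a constant plus $\sum_j\langle c_j,T_j\rangle$. The norms for the labels in $U$ add up to
\[
2\sum_{u,j}n_0(u,z_j)\big(1-T_j(u)\big)=\text{constant}-2\sum_j\langle c_j,T_j\rangle .
\]
With $\eta=\sum_{j\ge0}\nu_jT_j-JR\,\one_U$, the remaining norms add up to
\[
|V|\,\|\eta\|_1+\sum_{y\in V}\Big\|\eta+\sum_jg_j(y)T_j\Big\|_1\ \ge\ \sum_{y\in V}\Big\|\sum_jg_j(y)T_j\Big\|_1 .
\]
Equality holds if $\eta=0$. For any $T_1,\dots,T_J$, this is achieved by the distribution $T_0=R(J\one_U-\sum_{j\ge1}T_j)/\nu_0$.

The maximum of \eqref{eq:obj} is therefore an affine function of $t$ plus
\[
(1+2t)\,\Gamma\Big(\frac{2t}{1+2t}\Big).
\]
This transformation sends distinct affine pieces of $\Gamma$ to distinct affine pieces. The map $t\mapsto2t/(1+2t)$ takes $(0,\frac1{4|U|})$ onto $(0,\frac1{2|U|+1})$. The claim now follows from Lemma~\ref{lem:dual}(a).
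\end{proof}

It remains to construct $\Gamma$. Let $U=\{0,\dots,k\}$ and $|V|=K-k-2\ge13k$. As in Lemma~\ref{lem:dual}(b),
\begin{equation}\label{eq:Gdual}
\Gamma(s)=\min_{\Lambda\in\cB_s}\sum_j\max_{u\in U}\big[c_j(u)+\langle g_j,\Lambda_u\rangle\big],
\end{equation}
where now $\Lambda\in\mathbb R^{V\times U}$ and $\Lambda_0=0$.

\emph{A chain of folds.} Choose distinct rows $y_0,\dots,y_k,y'_0,\dots,y'_k\in V$. For $1\le u\le k$ and $0\le i\le k$, write
\[
(\alpha^u_i,\beta^u_i)=
\begin{cases}
\big(\Lambda(y_i,u),\Lambda(y'_i,u)\big), & u\text{ odd},\\
\big(\Lambda(y_{k-i},u),\Lambda(y'_{k-i},u)\big), & u\text{ even}.
\end{cases}
\]
Thus each column starts in the two rows where the previous column ends. Consider the objective $-\alpha^1_0+\sum_{u=1}^k\sum_{i=1}^k\alpha^u_i$ and the constraints
\begin{gather}
\pm(\alpha^u_{i-1}-\beta^u_{i-1})-2\alpha^u_i\le0,\qquad
\pm(4\beta^u_i-\beta^u_{i-1})\le0\qquad(1\le u,i\le k),\label{eq:c1}\\
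\alpha^{u+1}_0=\alpha^u_k,\quad\beta^{u+1}_0=\beta^u_k\quad(1\le u<k),\qquad\beta^1_0=1 .\label{eq:c2}
\end{gather}

\emph{Encoding by $O(k)$ inputs.} Put $M=k^2$ and $P=4M$, and let $1\le s\le2$. All entries of $\Lambda\in\cB_s$ lie in $[-2,2]$. We can therefore restrict input $j$ to a set of allowed labels, by giving the other labels the value $c_j(u)=-(P+4\|g_j\|_1+1)$. Allowed labels have $c_j(u)=0$ unless stated otherwise. We use the following inputs.
\begin{itemize}
\item For fixed $i$ and a fixed parity of $u$, each of the four inequalities in \eqref{eq:c1} reads $\langle h,\Lambda_u\rangle\le0$, with $h$ independent of $u$. Take one input with $g_j=Ph$, and allow $0$ and all labels of that parity. Its term in \eqref{eq:Gdual} is $P$ times the largest violation among those columns. This takes $8k$ inputs.
\item Each equation linking two columns reads $\Lambda(y,u)=\Lambda(y,u+1)$. Take two inputs with $g_j=\pm Pe_y$, and allow $u$ and $u+1$. Their terms add up to $P|\Lambda(y,u)-\Lambda(y,u+1)|$. This takes $4(k-1)$ inputs.
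\item Take two inputs with $g_j=\pm Pe_{y'_0}$ and $c_j(1)=\mp P$, and allow $0$ and $1$. Their terms add up to $P|\beta^1_0-1|$.
\item For each $u\ge1$, one input that allows only $u$ supplies the part of the objective in column $u$.
\item One input that allows only $0$ makes $\sum_jg_j=0$. Its term is zero.
\end{itemize}
So $J=13k-1\le|V|$, and all entries are integers of size $k^{O(1)}$. Let $\eta\ge0$ be the largest violation of any constraint in \eqref{eq:c1} and \eqref{eq:c2}. The sum in \eqref{eq:Gdual} is at least the objective plus $P\eta$, and it equals the objective if $\eta=0$.

\emph{The value of $\Gamma$.} Write $(\alpha_0,\beta_0)=(\alpha^1_0,\beta^1_0)$. For $l=(u-1)k+i$ with $1\le i\le k$, write $(\alpha_l,\beta_l)=(\alpha^u_i,\beta^u_i)$. Define
\[
\beta^*_l=4^{-l},\qquad\alpha^*_0=s,\qquad\alpha^*_l=\tfrac12\big|\alpha^*_{l-1}-\beta^*_{l-1}\big| .
\]
All these numbers lie in $[0,s]$. Together with \eqref{eq:c2} and zeros in the unused rows, they give a point of $\cB_s$ with $\eta=0$.

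To see that this point is optimal, take any $\Lambda\in\cB_s$. For $1\le l\le M$,
\[
|4\beta_l-\beta_{l-1}|\le2\eta,\qquad 2\alpha_l\ge|\alpha_{l-1}-\beta_{l-1}|-3\eta .
\]
By induction, $|\beta_l-\beta^*_l|\le\eta$. Put $x_l=\alpha_l-\alpha^*_l$. Then $2x_l\ge-|x_{l-1}|-4\eta$, and hence
\[
|x_l|\le x_l+|x_{l-1}|+4\eta .
\]
Summing over $l$ gives $\sum_{l=1}^Mx_l\ge-|x_0|-P\eta$. Since $\Lambda\in\cB_s$, we have $x_0\le0$. Thus $-x_0+\sum_{l=1}^Mx_l+P\eta\ge0$, which proves optimality. We conclude that
\[
\Gamma(s)=-s+\sum_{l=1}^M\alpha^*_l(s)\qquad(1\le s\le2).
\]

\emph{The count.} The function $\alpha^*_1=(s-1)/2$ maps $[1,2]$ affinely onto $[0,2\beta^*_1]$. Each later step folds $[0,2\beta^*_{l-1}]$ at its midpoint onto $[0,2\beta^*_l]$. Divide $[1,2]$ into $2^{M-1}$ equal intervals. On each of them, $\alpha^*_l$ has slope $\pm2^{-l}$, and different intervals have different sequences of signs. Different sequences give different sums $\sum_l\pm2^{-l}$. So $\Gamma$ has $2^{M-1}-1$ breakpoints in $(1,2)$.

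Finally, multiply every $g_j$ by $4k+6$. This replaces $\Gamma(s)$ by $\Gamma((4k+6)s)$, and moves these breakpoints into $(0,\frac1{2|U|+1})$. Lemma~\ref{lem:embed} completes the proof. \qed

\section{Proof of Proposition \ref{prop:bin}}\label{ap:bin}

\textbf{Upper bound in (a).}
Put $\theta_a(y)=P_{\hat Y|Y,A}(1|y,a)$. Since $\cW$ is a segment or a point, $\theta_a$ ranges over a Minkowski sum $\mathcal P_a\subset\mathbb R^2$ of $n$ segments. This polygon has at most $2n$ vertices. The pre-processor can choose any $\theta=(\theta_0,\theta_1)\in\mathcal P_0\times\mathcal P_1$. The distortion is affine in $\theta$, and $\Delta=\sum_y\pi_y|\theta_0(y)-\theta_1(y)|$.

The number of pieces equals the number of vertices $(D,\delta)$ of $\mathcal A$ with $\delta>0$. Let $\theta$ attain such a vertex, and let $s_y\in\{-1,0,1\}$ be the sign of $\theta_0(y)-\theta_1(y)$. Let $\mathcal F_s$ be the part of $\mathcal P_0\times\mathcal P_1$ on which $\theta_0(y)=\theta_1(y)$ whenever $s_y=0$. Consider the affine map
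\[
\varphi_s=\Big(\cL,\ \sum_y\pi_ys_y\big(\theta_0(y)-\theta_1(y)\big)\Big).
\]
We claim that $(D,\delta)$ is a vertex of $\varphi_s(\mathcal F_s)$. Otherwise it is the midpoint of two distinct points $\varphi_s(\theta')$ and $\varphi_s(\theta'')$ with $\theta',\theta''\in\mathcal F_s$. Moving $\theta$ by the same small fraction toward $\theta'$ or toward $\theta''$ preserves the signs. This gives two distinct points of $\mathcal A$ with midpoint $(D,\delta)$, a contradiction.

Four sign patterns have no zero. For each of them, $\varphi_s(\mathcal F_s)$ is a Minkowski sum of two polygons with at most $2n$ vertices each, so it has at most $4n$ vertices.

Four sign patterns have exactly one zero. In this case $\mathcal F_s$ is a hyperplane section of $\mathcal P_0\times\mathcal P_1$, so each of its vertices lies on a face of the product of dimension at most one. Hence one of $\theta_0,\theta_1$ is a vertex of its polygon. The other must be an endpoint of the intersection of its polygon with a line determined by the first. This leaves at most $2\cdot4n=8n$ vertices.

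In total, $N^{\preA}\le4\cdot4n+4\cdot8n=48n$.

\medskip\noindent\textbf{Lower bound in (a).}
Let $W$ be deterministic and use both labels. Let $P_{A|Y}(0|0)=\frac14$ and $P_{A|Y}(0|1)=\frac12$. In group $1$, let $X$ determine $Y$. In group $0$, let the $n$ vectors $p_x=(\pi_yP_{X|Y,A}(x|y,0))_y$ have distinct ratios $p_x(1)/p_x(0)$ in $(\frac12,\frac34)$. Their sum defines $\pi$.

Let $t<\frac12$. An error rate $\eta$ on label $y$ in group $1$ costs at least $\pi_y\eta/2$ in accuracy, and reduces $t\Delta$ by at most $t\pi_y\eta$. So it is optimal to classify group $1$ perfectly. It follows that $G(t)$ is an affine function plus
\[
\sum_x\max\big\{(\tfrac14+t)\,p_x(0),\ (\tfrac12+t)\,p_x(1)\big\}.
\]
The $n$ terms are convex and have distinct breakpoints in $(0,\frac12)$.

\medskip\noindent\textbf{Part (b).}
The upper bound is Proposition~\ref{prop:pre}(a) with $r\le2$.

For the lower bound, we use the function $F$ in \eqref{eq:F} with $\omega=2$, and the coordinates $\Lambda_1=(1+\xi_1,\xi_2)$. On $\cQ$, and for $\tau\ge0$, the condition $\Lambda\in\cB_{1+\tau}$ is equivalent to $\xi_1\le\tau$. Also, $1-\xi_1=|1-\xi_1|$ on $\cQ$. So $F+1$ is a sum of $2m$ terms of the form $|\kappa+\langle h,\Lambda_1\rangle|$.

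For each term, introduce two features $x^+$ and $x^-$ with
\[
P_{X,Y,A}(x^\pm,y,a)=\frac1{16m}\pm\eta\Big[\frac{(-1)^a}4h(y)+\frac\kappa2\,y\Big],
\]
where $\eta>0$ is small. Then $P_{Y,A}$ is uniform, and
\[
g_{x^\pm}=\pm\eta h,\qquad c_{x^\pm}(1)-c_{x^\pm}(0)=\pm\eta\kappa .
\]
Let $W$ be deterministic and use both labels. The two features then contribute a constant plus $\eta|\kappa+\langle h,\Lambda_1\rangle|$ to $H$. Thus $H$ equals a constant plus $\eta F$ on $\cQ$.

By Lemma~\ref{lem:zig} and convexity, $\xi^{(k)}$ minimizes $H$ over $\cB_{1+\tau_k}$. If $m\nmid k$, the features belonging to one level of $2m\xi_2$ change their unique best point between $\xi^{(k-1)}$ and $\xi^{(k)}$. Lemma~\ref{lem:dual}(c) gives $N^{\pre}\ge m(m-1)$. \qed

\end{document}
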